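\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Rint}{R_T^{\mathrm{int}}}
\newcommand{\Pen}{\mathrm{Pen}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title{One Identity, Two Cancellations: A Short Proof of the\\
Internal Regret Guarantee in Sleeping Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \emph{internal regret} in \emph{sleeping bandits}, where an adversary picks both the losses and the sets $S_t\subseteq[K]$ of available arms. Gaillard, Saha and Dan bound the expected regret of their algorithm SI-EXP3 by $2\sqrt{2\log K\sum_t|S_t|}$. We give a short, self-contained proof. The balance equation that defines the algorithm is applied once, to a test function that disposes of the first-order term and the importance weights together. The proof also yields the stronger bound $2\sqrt{2T\log K}$ for the same algorithm.
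\end{abstract}

\section{Introduction}

In a sleeping multiarmed bandit (MAB), only some of the $K$ arms can be pulled in a given round. Gaillard, Saha and Dan~\cite{GSD} proposed to judge a learner by its \emph{internal sleeping regret}: what it would have saved by replacing arm $i$ with arm $j$ whenever this was possible. Their main theorem \cite[Thm.~4]{GSD} bounds the expectation of this quantity by $2\sqrt{2\log K\sum_t|S_t|}$ for an algorithm called SI-EXP3.

Their proof treats each swap $i\to j$ as an expert and imports the second-order regret bound for exponential weights. It then makes three separate computations, for the loss of one expert, the loss of the mixture, and the second moment of the mixture. These involve two normalizations of the weights and the mass held by sleeping experts. Our contributions are the following.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A Shorter Proof.} We show directly that the sum of the weights grows in expectation by a factor of at most $1+\eta^2$ per round, where $\eta$ is the learning rate. This takes two moments of a three-valued random variable and one identity (App.~\ref{app:proof}). No regret bound is imported, no weight is normalized, and sleeping arms contribute no terms.
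\item \textbf{A Stronger Bound.} The argument replaces $\sum_t|S_t|$ by $T$, which saves a factor of up to $\sqrt K$ (Thm.~\ref{thm:main}). The saving carries over to other notions of regret (Sec.~\ref{sec:impl}).
\end{itemize}

\paragraph{Related Works.}
The closest work is \cite{GSD}, whose algorithm builds on that of Stoltz~\cite{Stoltz}. Most of our ingredients are classical. Playing a stationary distribution to cancel the first-order change of a potential goes back to Foster and Vohra~\cite{FV} and Hart and Mas-Colell~\cite{HM00}; Cesa-Bianchi and Lugosi~\cite{CL} treat the exponential potential. The importance-weighted estimate of the regret of a swap appears in~\cite{HM01}. The sum of all weights, with the sleeping ones frozen, is used as a potential by Blum and Mansour~\cite{BM}, and by Nguyen and Mehta~\cite{NM} for the external regret of sleeping bandits.

Stationarity has also been used to control variances, both in \cite{GSD} and in partial monitoring~\cite{FR,LS}. For the larger swap regret without sleeping, bandit bounds of order $K\sqrt{T\log K}$ and $K\sqrt T$ are due to Stoltz~\cite{Stoltz} and Ito~\cite{Ito}. What we add is the test function $\eta\ell_t-\eta^2/p_t$, which takes the number of arms out of the second-order term. We are not aware of an earlier use of this step, or of the resulting bound.

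\section{Problem Formulation}

\paragraph{Problem Setting: Sleeping MAB.}
Let $K\ge2$ and $[K]=\{1,\dots,K\}$. In round $t=1,\dots,T$, an adversary chooses a nonempty set $S_t\subseteq[K]$ and losses $\ell_t(k)\in[0,1]$ for $k\in S_t$. The learner sees $S_t$, draws an arm $k_t\in S_t$, and sees only $\ell_t(k_t)$. The adversary may use everything that happened before round $t$. We write $\E_t$ for the expectation over $k_t$ given this past, $S_t$ and $\ell_t$.

\begin{defn}[Internal Sleeping Regret \cite{GSD}]
For arms $i\ne j$,
\[
\Rint(i\to j):=\sum_{t=1}^T\big(\ell_t(i)-\ell_t(j)\big)\indic\{k_t=i,\ j\in S_t\}.
\]
\end{defn}

Round $t$ matters only to the pairs in $\cE_t:=\{(i,j)\in S_t^2: i\ne j\}$.

\section{SI-EXP3: A Direct Analysis of Internal Sleeping Regret}

\subsection{Algorithm: SI-EXP3}

Alg.~\ref{alg} is SI-EXP3 written with unnormalized weights. It views $w_t(i,j)$ as a rate of flow from $i$ to $j$, and plays a distribution $p_t$ on $S_t$ under which inflow equals outflow:
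\begin{equation}\label{eq:balance}
\sum_{i\in S_t\setminus\{j\}}p_t(i)\,w_t(i,j)=p_t(j)\sum_{i\in S_t\setminus\{j\}}w_t(j,i)
\qquad\text{for all }j\in S_t .
\end{equation}
This is the stationary distribution of a finite Markov chain with positive rates, so it exists and is positive on $S_t$.

\begin{algorithm}[h]
\caption{SI-EXP3 \cite{GSD} with learning rate $\eta>0$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $w_1(i,j)=1$ for all $i\neq j$
\FOR{$t=1,\dots,T$}
\STATE Given $S_t$, solve \eqref{eq:balance} and play $k_t\sim p_t$
\STATE Set $\hat\ell_t(k)=\ell_t(k)\indic\{k=k_t\}/p_t(k)$ for $k\in S_t$
\STATE Set $r_t(i,j)=p_t(i)\big(\hat\ell_t(i)-\hat\ell_t(j)\big)$ for $(i,j)\in\cE_t$, and $r_t(i,j)=0$ otherwise
\STATE Set $w_{t+1}(i,j)=w_t(i,j)\,e^{\eta r_t(i,j)}$ for all $i\ne j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[The algorithm is unchanged]
In \cite{GSD}, expert $i\to j$ recommends $p_t^{i\to j}=p_t+p_t(i)(e_j-e_i)$, where the $e_k$ are the coordinate vectors. It is charged $\langle p_t^{i\to j},\hat\ell_t\rangle$ if $j\in S_t$, and $\ell_t(k_t)$ otherwise. In both cases the charge is $\ell_t(k_t)-r_t(i,j)$, so the exponential weights are proportional to $w_t$. The fixed-point equation of \cite{GSD} thus reads $\sum_{i\ne j,\,j\in S_t}w_t(i,j)p_t(i)(e_j-e_i)=0$. Its coordinates outside $S_t$ say that $p_t$ vanishes there, and the remaining ones are~\eqref{eq:balance}.
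\end{remark}

\subsection{Regret Analysis of SI-EXP3}

\begin{theorem}\label{thm:main}
For any adversary, $T\ge1$, $\eta>0$ and $i\ne j$, SI-EXP3 satisfies
\[
\E\big[\Rint(i\to j)\big]\le\frac{2\log K}{\eta}+\eta T .
\]
In particular, for any number $N\ge T$, the rate $\eta^2=2(\log K)/N$ gives $\E[\Rint(i\to j)]\le2\sqrt{2N\log K}$.
\end{theorem}

The proof is in App.~\ref{app:proof}. For a given sequence of availabilities, the choice $N=\sum_t|S_t|$ gives the guarantee of \cite[Thm.~4]{GSD},
\[
\E\big[\Rint(i\to j)\big]\le2\sqrt{2\log K\sum_{t=1}^T|S_t|}\le2\sqrt{2TK\log K}.
\]
The choice $N=T$ gives $2\sqrt{2T\log K}$ and needs no advance knowledge of the availabilities.

\begin{remark}[A misprint in the learning rate]\label{rem:rate}
Let $N=\sum_t|S_t|$. The proof in \cite{GSD} gives $2(\log K)/\eta+\eta N$ and ends by optimizing $\eta$. The optimum is the rate $\eta^2=2(\log K)/N$ used above, but the statement there prints $\eta^2=(\log K)/(2N)$. At the printed rate, that proof gives $2\sqrt{2N\log K}$ times $5/4$, and Thm.~\ref{thm:main} gives it times $1+T/(4N)\le 5/4$. No proof can reduce this factor to $1$, as an example in App.~\ref{app:rate} shows. That example plays no part in the proof of Thm.~\ref{thm:main}.
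\end{remark}

\section{Implications: Better External and Ordering Regret for SI-EXP3}
\label{sec:impl}

We take $\eta^2=2(\log K)/T$ and repeat two reductions of \cite{GSD}. Both worst-case bounds of \cite[Rem.~3]{GSD} improve by a factor $\sqrt K$.

\paragraph{1. External Sleeping Regret.}
Splitting the rounds by the arm played gives, for every arm $j$,
\[
\E\sum_{t:\,j\in S_t}\big(\ell_t(k_t)-\ell_t(j)\big)=\sum_{i\ne j}\E\big[\Rint(i\to j)\big]\le2K\sqrt{2T\log K}.
\]
If this is the only objective, the algorithms of \cite{NM} do better.

\paragraph{2. Ordering Regret.}
Suppose the sets $S_t$ are fixed and the loss vectors are i.i.d.\ with mean $\mu$. The best ordering of the arms then plays an available arm of least mean. Bounding the largest gap by the sum of the positive gaps,
\[
\E\sum_{t=1}^T\Big(\mu_{k_t}-\min_{j\in S_t}\mu_j\Big)\le\sum_{(i,j):\,\mu_i>\mu_j}\E\big[\Rint(i\to j)\big]\le K^2\sqrt{2T\log K}.
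\]

\paragraph{Perspectives.}
Like \cite[Thm.~4]{GSD}, Thm.~\ref{thm:main} bounds the expected regret of each fixed pair. Our argument does not decide \textbf{(i)} whether the factor $\sqrt{\log K}$ is needed for this quantity, or \textbf{(ii)} how the rate changes when the maximum over pairs is taken inside the expectation.

\newpage
\appendix
\section*{\centering Supplementary: One Identity, Two Cancellations}

\section{Proof of Thm.~\ref{thm:main}}
\label{app:proof}

\begin{restated}
For any adversary, $T\ge1$, $\eta>0$ and $i\ne j$, SI-EXP3 satisfies
\[
\E\big[\Rint(i\to j)\big]\le\frac{2\log K}{\eta}+\eta T .
\]
In particular, for any number $N\ge T$, the rate $\eta^2=2(\log K)/N$ gives $\E[\Rint(i\to j)]\le2\sqrt{2N\log K}$.
\end{restated}

\begin{proof}
The regret is at most $T$, so we may assume $\eta\le1$. For any $f:S_t\to\mathbb R$, multiplying \eqref{eq:balance} by $f(j)$ and summing over $j$ gives
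\begin{equation}\label{eq:identity}
\sum_{(i,j)\in\cE_t}w_t(i,j)\,p_t(i)\big(f(i)-f(j)\big)=0 .
\end{equation}
For $(i,j)\in\cE_t$, the variable $r_t(i,j)$ equals $\ell_t(i)$ if $k_t=i$, equals $-\ell_t(j)p_t(i)/p_t(j)$ if $k_t=j$, and is $0$ otherwise. Hence $r_t(i,j)\le1$ and, as $p_t(i)+p_t(j)\le1$,
\begin{equation}\label{eq:moments}
\E_t[r_t(i,j)]=p_t(i)\big(\ell_t(i)-\ell_t(j)\big),\qquad
\E_t[r_t(i,j)^2]\le p_t(i)+\frac{p_t(i)^2}{p_t(j)}\le\frac{p_t(i)}{p_t(j)} .
\end{equation}
Take $f=\eta\ell_t-\eta^2/p_t$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\E_t\big[e^{\eta r_t(i,j)}\big]
\le1+\eta\,p_t(i)\big(\ell_t(i)-\ell_t(j)\big)+\eta^2\frac{p_t(i)}{p_t(j)}
=1+\eta^2+p_t(i)\big(f(i)-f(j)\big).
\]
Multiply by $w_t(i,j)$ and sum over $\cE_t$: the last term vanishes by \eqref{eq:identity}. The weights outside $\cE_t$ do not move, so $W_t:=\sum_{i\ne j}w_t(i,j)$ satisfies
\begin{equation}\label{eq:growth}
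\E_t[W_{t+1}]\le(1+\eta^2)\,W_t .
\end{equation}
By \eqref{eq:moments}, $\eta\Rint(i\to j)$ has the same expectation as $\eta\sum_t r_t(i,j)=\log w_{T+1}(i,j)$. Jensen's inequality and $W_1\le K^2$ now give
\[
\eta\,\E\big[\Rint(i\to j)\big]\le\log\E[W_{T+1}]\le2\log K+\eta^2T .
\]
Divide by $\eta$. If $\eta^2=2(\log K)/N$ with $N\ge T$, each of the two terms is at most $\sqrt{2N\log K}$.
\end{proof}

\newpage
\section{Appendix for Rem.~\ref{rem:rate}}
\label{app:rate}

The only purpose of this appendix is to confirm that the rate printed in \cite[Thm.~4]{GSD} has to be corrected.

\begin{proposition}
For $K=16$, there are fixed sequences $(S_t)$ and $(\ell_t)$ such that, with $N=\sum_t|S_t|$ and $\eta^2=(\log K)/(2N)$, SI-EXP3 has $\E[\Rint(1\to16)]>2\sqrt{2N\log K}$.
\end{proposition}

\begin{proof}
We gather the weight on two arms, let it grow, and then move it to the pair $(1,16)$. The sequences are made of two kinds of blocks.
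\begin{itemize}[leftmargin=*,nosep]
\item $\Pen(a,S,\tau)$, for $a\in S$ and $|S|\ge2$, has $\lfloor\tau/\eta\rfloor$ rounds with $S_t=S$, loss $1$ on $a$ and loss $0$ elsewhere. Weights change only when $a$ is played. Then, for $j\in S\setminus\{a\}$, $w(a,j)$ is multiplied by $e^\eta$ and $w(j,a)$ decreases. No other weight changes.
\item The \emph{flat block}, used once, has $\lfloor0.6/\eta^2\rfloor$ rounds with $S_t=\{1,2\}$ and both losses equal to $1$.
\end{itemize}
The parameters $\tau$ are chosen one after another, and $\eta\to0$ last. Any fixed list of blocks has three properties.
\begin{enumerate}[label=(\alph*),nosep]
\item $W_t$ never decreases, by $e^x\ge1+x$ and \eqref{eq:identity} with $f=\hat\ell_t$.
\item For small $\eta$, $\E[W_t]\le2K^2$ throughout, by \eqref{eq:growth} and $e^{0.6}<2$.
\item $\E|\log w_t(i,j)|$ is at most $4K^2$ plus the sum of the parameters $\tau$ used so far. Indeed, $|\log x|\le2x-\log x$, and by \eqref{eq:moments} $\E\log w_t(i,j)$ drops by at most $\tau$ in $\Pen(a,S,\tau)$ and is constant in the flat block.
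\end{enumerate}

\medskip\noindent\textbf{Draining.}
Fix $\epsilon>0$ and append $\Pen(a,S,\tau)$ to a given list. We claim that for large $\tau$, with probability at least $1-\epsilon$, all $w(j,a)$ with $j\in S\setminus\{a\}$ end below $\epsilon$.

By (b) and (c) there are $0<c<1<C$, independent of $\tau$, such that with probability at least $1-\epsilon/2$ all weights start the block above $c$ and $W$ ends it below $C$. On this event, \eqref{eq:balance} gives $p_t(j)\ge p_t(i)w_t(i,j)/C$ for distinct $i,j\in S$. Comparing with a most likely arm shows that $p_t(j)\ge c/(CK)$ for all $j\in S\setminus\{a\}$. If in addition some $w(j,a)$ ends at $\epsilon$ or more, then $p_t(a)\ge c\epsilon/(C^2K)$ in every round of the block. But the expectation of $\eta\sum_tp_t(a)$, summed over the block, is the expected increase of any $\log w(a,j)$ with $j\in S\setminus\{a\}$. This is bounded independently of $\tau$, by (b) at the end of the block and (c) at its start. Markov's inequality proves the claim.

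\medskip\noindent\textbf{Gathering at $(a,b)$ within $S$.}
Append $\Pen(j,\{a,j\},\cdot)$ for each $j\in S\setminus\{a,b\}$, and then $\Pen(a,S,\cdot)$. The first blocks drain $w(a,j)$ and leave $w(a,b)$ alone. By (c), they make the ratios $w(a,j)/w(a,b)$ as small as we like, with probability as close to $1$ as we like. The last block preserves these ratios and drains the weights into $a$, while (b) controls $w(a,b)$. So for suitable parameters, with probability at least $1-\epsilon$, every weight between $a$ and another arm of $S$ ends below $\epsilon$, except $w(a,b)$. All other weights are unchanged.

\medskip\noindent\textbf{Growing.}
In the flat block, let $x_t=w_t(1,2)$, $y_t=w_t(2,1)$ and $m_t=x_t+y_t$. By \eqref{eq:moments}, $\log x_t$ and $\log y_t$ are martingales. By (c) and Doob's maximal inequality, both stay in $[-M,M]$ with probability $1-O(1/M)$. While they do, $p_t(1)/p_t(2)=y_t/x_t$ and its inverse are bounded, hence so is $r_t$. The first-order terms cancel as in (a), and
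\[
\log\frac{m_{t+1}}{m_t}=\frac{\eta^2}{2}\cdot\frac{x_t\,r_t(1,2)^2+y_t\,r_t(2,1)^2}{m_t}+O_M(\eta^3).
\]
Here \eqref{eq:moments} holds with equality, so $\E_t[r_t(1,2)^2]=y_t/x_t$ and $\E_t[r_t(2,1)^2]=x_t/y_t$. Each increment therefore has conditional mean $\eta^2/2+O_M(\eta^3)$ and conditional variance $O_M(\eta^4)$. Apply Chebyshev's inequality to the sum of the centered increments, stopped on leaving $[-M,M]$. Letting $\eta\to0$ and then $M\to\infty$ shows that the block multiplies $m$ by a factor tending to $e^{0.3}$ in probability.

\medskip\noindent\textbf{The sequence.}
Gather at $(a,a-1)$ within $[15]$, for $a=15,14,\dots,2$ in turn. If all these steps succeed, every weight within $[15]$ except $w(2,1)$ is below $\epsilon$. By (a), these $210$ weights sum to at least $210$, so $m\ge210(1-\epsilon)$. Run the flat block, and then gather at $(1,16)$ within $\{1,2,16\}$. This last step changes four weights, does not decrease their sum, and leaves all but $w(1,16)$ below $\epsilon$. As $210\,e^{0.3}>283$, for small $\epsilon$ and $\eta$ we end with $w(1,16)\ge280$ with probability at least $0.99$.

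The blocks use $\sum_t|S_t|=1.2/\eta^2+O(1/\eta)$, and $1.2<(\log16)/2$. We may thus take a large integer $N$, set $\eta^2=(\log16)/(2N)$, and add rounds with $S_t=\{1\}$ until $\sum_t|S_t|=N$. These rounds change neither the weights nor the regret. Arm $16$ has loss $0$ whenever it is available, so $\eta\Rint(1\to16)=\log w_{T+1}(1,16)\ge0$ on every run. Hence
\[
\E\big[\Rint(1\to16)\big]\ge\frac{0.99\log280}{\eta}>\frac{\log256}{\eta}=2\sqrt{2N\log K}.\qedhere
\]
\end{proof}

\end{document}
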